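# Constant-Factor Minimum-Cut Clustering of Dynamic Multigraphs in Time Independent of the Cluster Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The cut clustering of Flake, Tarjan and Tsioutsiouliklis partitions a graph so that every cluster $S$ has expansion at least $\alpha$ and is left by at most $\alpha|V-S|$ edges. Saha and Mitra asked whether clusters of this quality can be maintained in update time sublinear in, or independent of, the cluster size. We study this question for multigraphs with polynomially many edges, where an update inserts or deletes one unit edge.

For every fixed $\delta>0$ we give a deterministic algorithm with $O(n^\delta)$ worst-case update time, for all $\alpha$ and all cluster sizes. It meets the expansion bound exactly, and the boundary bound up to a constant factor that depends on $\delta$. Both bounds hold exactly unless the graph has an induced subgraph of linear size and expansion $\Omega(\alpha)$. Some exception is necessary: under the OMv conjecture, meeting both bounds on all multigraphs needs $n^{1-o(1)}$ time per operation.

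The same method maintains clusters of conductance $\phi$ with $O(\phi m\log^2 n)$ edges between them, in $O(n^\delta)$ worst-case time for every $\phi$. The main tool is a dynamic partition into sets whose boundary edges are linked up to a constant factor.

## 1 Introduction

A good cluster is hard to cut in two and easy to separate from the rest of the graph. Bicriteria measures make both demands precise. When the graph changes, one would like to keep such a guarantee without examining whole clusters, since a cluster may contain much of the graph. This paper shows how to do so.

Let $c(P,Q)$ be the number of edges between disjoint vertex sets $P$ and $Q$. A set $S$ has *expansion at least* $\alpha$ if $c(P,Q)\ge\alpha\min\{|P|,|Q|\}$ for every partition $(P,Q)$ of $S$. *Conductance* is defined in the same way, with the sum of the degrees in the whole graph in place of cardinality.

### 1.1 Previous Work on Graph Clustering

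Kannan, Vempala and Vetta [16] asked for clusters of high conductance with few edges between them in total. Such a partition is now called an expander decomposition. For conductance $\phi$, cutting $O(\phi m\log n)$ of the $m$ edges suffices and is sometimes necessary. Recursive use of the algorithm of Leighton and Rao [17] cuts $O(\phi m\log^2 n)$ edges. Bansal, Jambulapati and Saranurak [2] reach $\phi m\log^{1+o(1)}n$ in polynomial time.

Flake, Tarjan and Tsioutsiouliklis [8] bound the boundary of each cluster separately. From one minimum-cut tree they obtain a partition in which every cluster $S$ satisfies

$$S\text{ has expansion at least }\alpha,\qquad c(S,V-S)\le\alpha|V-S|. \tag{1}$$

### 1.2 Dynamic Graphs and Dynamic Graph Clustering

Saha and Mitra [22] proposed maintaining (1) in $O(k^3)$ time per update, where $k$ is the size of the largest cluster. They closed by asking for update time sublinear in $k$ or independent of it. Görke, Hartmann and Wagner [12] found errors in that algorithm and gave a correct one, which repairs part of the minimum-cut tree. It was extended to hierarchies in [7]. These algorithms save maximum-flow computations, but have no sublinear bound on the update time.

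Dynamic expander decomposition rests on expander pruning [19, 23]. Goranci, Räcke, Saranurak and Tan [11] maintain a decomposition of an unweighted graph in amortized time $2^{O(\sqrt{\log n})}/\phi^2$, and lose a factor $2^{O(\sqrt{\log n})}$ in quality. This time bound is large when the clusters are large and weakly connected, as in a mesh.

Dynamic data structures for cut values have $n^{o(1)}$ loss with $n^{o(1)}$ update time [3, 11], or polylogarithmic loss with $n^\delta$ update time [10]. Those of [3, 10] allow updates of large weight. They approximate cuts of the whole graph, whereas (1) concerns the subgraphs induced by the clusters.

### 1.3 Contribution

Fix $\delta>0$ and $p\ge1$. Constants may depend on both. The graph $G=(V,E)$ is an undirected multigraph, initially empty, with at most $n$ vertices and $m\le n^p$ edges. An *update* inserts or deletes one edge, so an edge of integer weight $w$ costs $w$ updates. The parameters $\alpha$ and $\phi$ are positive rationals with numerator and denominator at most $n^p$.

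A partition is *maintained* if the name of the cluster of any vertex can be found in polylogarithmic time, and a cluster can be listed in polylogarithmic time per vertex. Explicit labels would be too expensive, because one deletion can split a cluster in half.

**Theorem 1.** *There are a constant $C$ and a deterministic algorithm that, for any given $\alpha$, maintains a partition of $V$ in $O(n^\delta)$ worst-case time per update, such that at all times:*

1. *every cluster has expansion at least $\alpha$;*
2. *every cluster $S$ has $c(S,V-S)\le C\alpha|V-S|$;*
3. *every cluster satisfies (1) exactly, unless some set of at least $|V|/C$ vertices has expansion at least $\alpha/C$.*

*Inserting or deleting an isolated vertex counts as $\lceil\alpha\rceil$ updates.*

**Theorem 2.** *For any given $\phi\le1$, a deterministic algorithm maintains a partition into clusters of conductance at least $\phi$, with $O(\phi m\log^2 n)$ edges between clusters, in $O(n^\delta)$ worst-case time per update.*

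**Theorem 3.** *Assume the OMv conjecture, and let $\varepsilon>0$. No algorithm with polynomial preprocessing time maintains a partition satisfying (1), for all $\alpha$ and all multigraphs with $O(n^2)$ edges, with $O(n^{1-\varepsilon})$ amortized time per update and per query.*

Together, Theorems 1 and 3 answer the question of [22] for unit updates:

- With a constant factor in the boundary bound, the update time can be an arbitrarily small power of $n$, whatever the cluster sizes.
- The same holds for the exact guarantee, as long as no set of linear size comes within a constant factor of the required expansion.
- For the exact guarantee on all multigraphs, time $O(k^{1-\varepsilon}n^{\varepsilon/2})$ per operation is impossible under OMv.

We know of no earlier fully dynamic expander decomposition with polylogarithmic loss and sublinear update time for all $\phi$.

The main tool is a partition into sets whose boundary edges are linked up to a *constant*, at the price of a factor $n^\eta$ in the number of cut edges, for any fixed $\eta>0$. Decompositions of this kind go back to Räcke [21]. The usual efficient versions lose a polylogarithmic factor. Chuzhoy [4] obtains a constant with polynomial blow-up and exponential time. We compute ours with a small polynomial overhead over linear time, and make it dynamic using the architecture of the expander hierarchy of [11].

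### 1.4 Organization

Section 2 recalls cut clustering and lists the known results that we use. Section 3 gives the dynamic algorithm and proves Theorems 1 and 2 from lemmas established in Section 4. Section 5 proves Theorem 3, and Section 6 concludes.

## 2 Clustering Using Mincut Tree

### 2.1 Preliminaries

A *measure* $\nu$ assigns a nonnegative number to each node of a graph. We write $\nu(X)$ for its sum over $X$ and $|\nu|$ for its total. The number of edges leaving $X$ is $c(X)$. For $v\in X$, the number of edges from $v$ to nodes outside $X$ is $\partial_X(v)$. Contraction keeps parallel edges, drops loops and adds up measures.

**Definition 1.** A set $X$ is *$\lambda$-linked for $\nu$* if $c(A,B)\ge\lambda\min\{\nu(A),\nu(B)\}$ for every partition $(A,B)$ of $X$.

A set that is $\lambda$-linked for $\nu$ is also $\lambda$-linked for every smaller measure. So is each connected component of the subgraph it induces. All linkedness constants below lie in $(0,1]$.

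We treat expansion and conductance together. Fix a set $V$ of $n$ vertices and give each vertex a *mass* $\mu(v)\ge0$, initially zero. An update may now also change one mass by at most $1$. The masses have a common denominator that is polynomial in $n$, and $\mu(V)\le n^p$.

Let $\gamma$ be $\min\{\delta,1\}$ divided by a large absolute constant, and set

$$K=\lceil n^\gamma\rceil,\qquad L=\lceil (p+2)/\gamma\rceil,\qquad \eta=\gamma/(12L^2).$$

The notation $\mathrm{poly}(K)$ means $O(K^a)$ for an *absolute* constant $a$, so $\mathrm{poly}(K)=O(n^\delta)$. We assume that $n$ is large in terms of $\delta$ and $p$. Smaller instances have constant size and are solved afresh after each update.

### 2.2 Clustering Algorithm and Clustering Quality

Given a graph $H$ with masses $\mu$, join each node $v$ to an artificial sink $t$ by an edge of weight $\mu(v)$. Compute a minimum-cut (Gomory–Hu) tree and remove $t$. The components of the remaining forest form the *cut clustering* of $H$. Isolated nodes of $H$ are left out of this computation and are singleton clusters.

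**Lemma 1** ([8]). *Each cluster $S$ contains a node $r$ such that $S$ minimizes $c(X)+\mu(X)$ over all node sets $X\ni r$. Hence $S$ is $1$-linked for $\mu$, and $c(S)\le\mu(V(H)-S)$.*

*Proof.* The first claim is clear for an isolated node. Otherwise let $r$ be the tree neighbour of $t$ in $S$. Then $S$ is a minimum cut between $r$ and $t$, which is the first claim. Comparing $S$ with $V(H)$ gives the bound on $c(S)$. If $(P,Q)$ partitions $S$ and $r\in P$, then
$$c(S)+\mu(S)\le c(P)+\mu(P)\le c(S)+c(P,Q)+\mu(P),$$
so $c(P,Q)\ge\mu(Q)$. □

### 2.3 Known Tools

All of the following are deterministic.

- **Minimum-cut trees** [1, Theorem 1.1]. With polynomially bounded weights, such a tree can be computed in $m^{1+o(1)}$ time. We pad instances to size at least $K$, so that this applies.
- **Distance oracles** [13, Theorem 1.3 and the paragraph after it]. For fixed $\epsilon>0$ there is a constant $\kappa$ with the following property. A graph with $s$ nodes and edges in total, and polynomially bounded positive integer lengths, can be preprocessed in $O(s^{1+\epsilon})$ time. Edge insertions, edge deletions and distance estimates then take $O(s^\epsilon)$ time each. An estimate lies between the distance and $\kappa$ times the distance. A simple path no longer than the estimate is reported in $O(s^\epsilon)$ time per edge.
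- **Spanning forests** [5, 19]. A spanning forest can be maintained in $n^{o(1)}$ worst-case time per update. We store it in Euler-tour trees [14], which give component names, component masses and searches by cumulative mass in logarithmic time.
- **Expanders** (see [5]). There are absolute constants $d\ge3$ and $\psi\in(0,1]$ such that, for every $k\ge2$, a $k$-node graph of maximum degree at most $d$ and expansion at least $\psi$ can be built in $O(k)$ time.

We keep all memory in a binary trie with path copying. At the cost of a logarithmic factor, every old version of a data structure remains available and can be modified independently.

## 3 Dynamic Clustering with Linked Sets

We prove the following statement and then derive Theorems 1 and 2.

**Theorem 4.** *There are constants $\sigma,\sigma'>0$ and two deterministic algorithms with $O(n^\delta)$ worst-case update time. Each maintains a partition of $V$ into connected clusters that are $\sigma$-linked for $\mu$.*

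*(i) In the first, every cluster has $c(S)\le2\mu(V-S)$. Moreover, every cluster has $c(S)\le\sigma\mu(V-S)$, unless some set of mass at least $\sigma'\mu(V)$ is $\sigma'$-linked for $\mu$.*

*(ii) In the second, $O(\mu(V)\log^2n)$ edges join different clusters.*

### 3.1 Intuition

As in [22], we compute minimum-cut trees only on a small contracted graph. Contracting a set is safe when the set is linked for its boundary, since any cut can then be pushed out of the set at proportional cost. After a batch of $b$ updates we break the affected clusters into such sets, cutting $O(Kb)$ edges. We never list the vertices of these sets.

Each round of contraction loses a constant factor, so we can afford only a constant number of rounds. We use $L$ stages whose batches shrink by a factor $K$ from one stage to the next.

At some stage the allowance $\mu(V-S)$ of every cluster may exceed all the damage that the remaining stages can do. From then on we only split clusters. Before that, one cluster holds all but a small amount of the mass. We can then keep the number of edges between clusters small enough to cluster again at the next stage.

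### 3.2 Algorithm

The algorithm uses two subroutines, both proved in Section 4.

**Lemma 2.** *There is a constant $\lambda_0>0$ with the following property. Let $J$ be a graph on at most $n$ nodes and let $q$ be an integer with $K\le q\le K^6$. Let $\nu\ge\deg_J/q$ be a measure whose values are positive multiples of $1/q$, with $|\nu|\le K^{L+1}$. Each of the following can be computed in $|\nu|\,\mathrm{poly}(K)$ time:*

*(a) a partition into sets $X$ that are $\lambda_0$-linked for $\nu+\partial_X$, with at most $2n^\eta|\nu|$ edges between sets;*

*(b) a partition into sets that are $\lambda_0$-linked for $\nu$, with $O(|\nu|\log^2n)$ edges between sets.*

**Lemma 3.** *There are a constant $\lambda>0$ and a data structure for a graph $N$ on $V$, initially without edges and never with more than $n^p$ edges, that supports the following operations. Each takes $b\,\mathrm{poly}(K)$ time, for $1\le b\le12K^L$.*

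- *UPDATE inserts and deletes $b$ edges in total. It may be called $2L$ times.*
- *SPLIT$(\tau)$ takes an integer measure with $|\tau|=b$, and leaves $N$ unchanged. For some partition of $V$ into connected sets $X$, each $\lambda$-linked in $N$ for $\tau+\partial_X$, it returns the edges between the sets. There are at most $Kb$ of them.*

**States.** A *state* consists of the graph $G$ and masses $\mu$ at some time, together with a spanning subgraph $N$ of $G$. Its clusters are the components of $N$. For $N$ we store the structure of Lemma 3, a spanning forest, and a heap of the component masses.

A state is either *open* or *settled*. An open state also stores $F=E(G)-E(N)$. The *empty state* has no edges and no mass, and is open.

**Markers.** Let $S$ be a component of $N$. Order its vertices cyclically along the Euler tour of its spanning tree, using one occurrence of each vertex. Lay them around a circle as half-open arcs of lengths $\mu(v)$. To *place $b$ markers* in $S$, choose $b$ equally spaced points on the circle, and let $\pi(v)$ count the points in the arc of $v$. If $\mu(S)=0$, place none.

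A proper subset $W$ of $S$ forms at most $c_N(W,S-W)$ maximal arcs, because the tour leaves $W$ once for each tree edge in this cut. Therefore

$$\mu(W)>\mu(S)/2\quad\Longrightarrow\quad\pi(W)\ge b/2-c_N(W,S-W). \tag{2}$$

**Processing a batch.** Figure 1 breaks up the clusters affected by a batch. We call the components of the resulting graph $N'$ *parts*.

```
REFINE(state, batch)
begin
    τ(v) := number of updates in the batch that involve v
    If the state is open
        add to τ(v) the number of edges of F at v
    For every component S of N with τ(S) > 0
        place τ(S) markers in S, recording them in π
    Apply the batch to G and μ, obtaining G' and μ'
    N⁻ := N without the edges deleted by the batch
    N' := N⁻ without the edges returned by SPLIT(τ + π) on N⁻
end
```
Figure 1. Refining the clusters

Put $k_j=K^{L-j}$. Figure 2 produces a state of stage $j$ from a state of stage $j-1$ and a batch of at most $2k_{j-1}$ updates. We identify a set of contracted nodes with the union of its parts.

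```
ADVANCE(state, batch, j)
begin
    REFINE(state, batch)
    If the state is settled
        Return the settled state (G', μ', N')
    H := G' with every part contracted
    𝒞 := cut clustering of H with masses μ'
    S* := a set of 𝒞 of largest mass
    If j = L or μ'(V − S*) ≥ K² k_j              (CONDITION 1)
        the new state is settled
    Else                                         (CONDITION 2)
        𝒞 := {S*} together with the partition of H − S* from Lemma 2(a)
        the new state is open
    N'' := all edges of G' that lie inside sets of 𝒞
    Return (G', μ', N'')
end
```
Figure 2. Advancing by one stage

In calls to Lemma 2, isolated nodes of $H$ remain singletons and are never listed. On the other nodes we use

$$q=K^6,\qquad \nu(x)=\big(\lceil q\mu'(x)\rceil+\deg_H(x)\big)/q.$$

This describes the first algorithm of Theorem 4. The second omits the cut clustering and takes $S^*=\emptyset$. Under CONDITION 1 it obtains $\mathcal C$ from Lemma 2(b).

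**Schedule.** We use the standard conversion of batch algorithms into worst-case algorithms [19]. For $1\le j\le L$ and every time $t$ divisible by $k_j$, we compute a state of stage $j$ for the graph at time $t$. If $j<L$, the work is spread evenly over the next $k_j$ updates. If $j=L$, it is done at once, and the resulting state answers queries.

For $j=1$ we start from the empty state. The batch builds the graph and masses of time $t$ from nothing, using at most $2n^p+n\le k_0$ updates. For $j>1$ we start from the latest completed state of stage $j-1$, or from the empty state if there is none. The batch consists of the updates since then, of which there are fewer than $2k_{j-1}$.

Every state is thus obtained from the empty state by at most $L$ calls to ADVANCE. Each call uses UPDATE twice, once to reach $N^-$ and once to reach the returned subgraph. Also $|\tau+\pi|\le2(2n^p+4k_0)\le12K^L$. Hence Lemma 3 applies throughout.

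### 3.3 Time Complexity

We show by induction that an open state of stage $j$ has $|F|\le K^3k_j$, and that ADVANCE at stage $j$ takes $k_j\,\mathrm{poly}(K)$ time.

The hypothesis for stage $j-1$ gives $|\tau+\pi|=O(K^4k_j)$, so SPLIT returns $O(K^5k_j)$ edges. If the old state is open, every edge of $H$ is one of these, an edge of $F$, or a newly inserted edge. Thus $H$ has $O(K^5k_j)$ edges. The returned subgraph differs from $N^-$ only in edges of these three kinds. The markers, the data structure updates, the non-isolated part of $H$ and its cut clustering therefore cost $k_j\,\mathrm{poly}(K)$ time. The heap identifies $S^*$ if it is an isolated node.

The measure passed to Lemma 2 satisfies

$$|\nu|\le\mu'(V-S^*)+4|E(H)|/q=\mu'(V-S^*)+O(k_j/K). \tag{3}$$

Under CONDITION 2 this is $O(K^2k_j)$. By Lemmas 1 and 2(a), the new set $F$ then has at most $K^2k_j+O(n^\eta K^2k_j)\le K^3k_j$ edges.

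When the second algorithm calls Lemma 2(b), the previous state was open and had total mass below $K^2k_{j-1}$. So $|\nu|=O(K^3k_j)$ in that call. This completes the induction.

Each stage therefore costs $\mathrm{poly}(K)$ time per update, and the worst-case update time is $O(n^\delta)$.

### 3.4 Proof of Clustering Quality

The next lemma transfers linkedness from the contracted graph to the real one. The difficult case is a cut that separates most of the mass of an old cluster from most of the boundary of one of its parts. The markers handle this case.

**Lemma 4.** *Suppose that, before REFINE, every component of $N$ is $\rho$-linked in $N$ for $\mu$. Put $\rho'=\lambda\lambda_0\rho/15$.*

*(a) Every part is $\rho'$-linked in $N'$ for $\mu'$.*

*(b) Let the state be open and let $0<s\le1$. If a set of nodes of $H$ is $\lambda_0$-linked in $H$ for $s\mu'$, then the union of its parts is $\rho'$-linked in $G'$ for $s\mu'$.*

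*Proof.* Let $T$ be a union of parts and $(A,B)$ a partition of $T$. For a part $X\subseteq T$, let $x_X$ count the edges of $N'$ between $X\cap A$ and $X\cap B$. Put $x=\sum_Xx_X$.

Write $\omega_X=\tau+\pi+\partial_X$, with the boundary taken in $N^-$. Let $W_X$ be whichever of $X\cap A$ and $X\cap B$ has smaller $\omega_X$-measure, taking $W_X=\emptyset$ if one of them is empty. Lemma 3 gives

$$\omega_X(W_X)\le x_X/\lambda. \tag{4}$$

Let $S$ be the component of $N$ containing $X$. An edge of $N$ leaving $W_X$ was deleted by the batch, or leaves $X$ in $N^-$, or is counted by $x_X$. Hence

$$c_N(W_X,S-W_X)\le\tau(W_X)+\partial_X(W_X)+x_X\le2x_X/\lambda. \tag{5}$$

We move vertices between $A$ and $B$ to obtain a partition $(A',B')$ that splits no part. Each component $S$ of $N$ is treated separately. Call an edge of $G'$ *newly cut* if it joins $A'$ to $B'$ but not $A$ to $B$. Such an edge joins different parts and has a moved endpoint.

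*Case 1: $\mu(W_X)\le\mu(S)/2$ for every part $X\subseteq T\cap S$.* Move each $W_X$ to the opposite side. By (5) and the linkedness of $S$, we have $\mu(W_X)\le2x_X/(\lambda\rho)$. Since $\mu'\le\mu+\tau$, (4) gives $\mu'(W_X)\le3x_X/(\lambda\rho)$.

If the state is open, every edge of $G'$ from $W_X$ to another part is counted by $\tau+\partial_X$. So at most $x_X/\lambda$ newly cut edges have an endpoint in $W_X$.

*Case 2: $\mu(W_X)>\mu(S)/2$ for some part $X\subseteq T\cap S$.* Move all of $T\cap S$ to the side containing $W_X$. By (2), (4) and (5),
$$\tau(S)\le2\pi(W_X)+2c_N(W_X,S-W_X)\le6x_X/\lambda.$$
By (5) and the linkedness of $S$, we have $\mu(S-W_X)\le2x_X/(\lambda\rho)$. The moved vertices lie in $S-W_X$, so their $\mu'$-mass is at most $8x_X/(\lambda\rho)$.

A newly cut edge with an endpoint in $S$ has its other endpoint outside $S$, and so is not in $N$. If the state is open, there are at most $\tau(S)\le6x_X/\lambda$ such edges.

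In total, the moved mass is at most $8x/(\lambda\rho)$. For (a), take $T$ to be one part. Then $A'$ or $B'$ is empty, so $\min\{\mu'(A),\mu'(B)\}\le8x/(\lambda\rho)$.

For (b), put $y=c_{G'}(A,B)\ge x$. Then $c_{G'}(A',B')\le y+6x/\lambda\le7y/\lambda$. Since $(A',B')$ is a cut of the given set in $H$,
$$\min\{s\mu'(A),s\mu'(B)\}\le\frac{7y}{\lambda\lambda_0}+\frac{8y}{\lambda\rho}\le\frac{y}{\rho'}.\qquad\square$$

**Proof of Theorem 4.** Put $\sigma=(\lambda\lambda_0/15)^L$. By Lemmas 1 and 2, every set of $\mathcal C$ is $\lambda_0$-linked in $H$ for $\mu'$. Lemma 4 and induction show that the clusters of every state are $\sigma$-linked.

It remains to bound the boundaries. Consider the chain of states leading to the current state of stage $L$, and let $j$ be its first settled stage. Write $G_j,\mu_j,c_j$ for the graph, masses and cut function of that state, and $H,\mathcal C$ for the objects computed there. Put $Z=\mu_j(V)$. Symbols without a subscript refer to the current time.

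Let $u$ be the number of updates since the time of that state. If $j=L$, then $u=0$. Otherwise $u\le\sum_{i>j}2k_{i-1}\le4k_j$. By CONDITION 1, in both cases

$$u\le4\mu_j(V-S^*)/K^2\le4Z/K^2. \tag{6}$$

Later stages only remove edges from $N$, so each current cluster $S'$ lies in some $S\in\mathcal C$. Their calls to SPLIT return at most $4Ku$ edges in total, and at most $u$ edges are inserted. Every other edge between current clusters joined different sets of $\mathcal C$ in $G_j$. In particular,

$$c(S')\le c_j(S)+5Ku. \tag{7}$$

*The second algorithm.* By (3) and Lemma 2(b), the number of edges between clusters is $O((Z+k_j/K)\log^2n)+5Ku$. If $j<L$, then $k_j\le Z/K^2$ and this is $O(Z\log^2n)$. If $j=L$, it is at most $O(Z\log^2n)+1/2$. Being an integer, it is again $O(Z\log^2n)$. Since $\mu(V)\ge Z-u\ge Z/2$, part (ii) follows.

*The first algorithm.* The set $S^*$ has the largest mass in $\mathcal C$. So Lemma 1, (6) and (7) give
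$$c(S')\le(1+20/K)\,\mu_j(V-S),\qquad\mu(V-S')\ge(1-4/K^2)\,\mu_j(V-S).$$
Hence $c(S')\le2\mu(V-S')$.

For the sharper bound put $s=\sigma/4$. For the analysis only, let $\mathcal T$ be the cut clustering of $H$ with masses $s\mu_j$. Each $T\in\mathcal T$ has $c_j(T)\le sZ$.

Suppose first that $\mu_j(T)\le sZ$ for all $T\in\mathcal T$. Then every node of $H$ lies in a set $T$ with $c_j(T)+\mu_j(T)\le\sigma Z/2$. By the minimality in Lemma 1, every $S\in\mathcal C$ satisfies the same inequality. By (6) and (7),
$$c(S')+\mu(S')\le\sigma Z/2+6Ku\le\sigma(Z-u)\le\sigma\mu(V).$$
This implies $c(S')\le\sigma\mu(V-S')$.

Otherwise some $T\in\mathcal T$ has $\mu_j(T)>sZ$. By Lemma 4(b), $T$ is $s\sigma$-linked in $G_j$ for $\mu_j$. Apply the trimming lemma (Lemma 5 below) to $G_j[T]$ without the edges deleted since. Use $\nu=\mu_j$, and let $\Delta(v)$ count the later updates involving $v$. We obtain $T'\subseteq T$ that is $(s\sigma/C_1)$-linked for $\mu_j+\Delta\ge\mu$. By (6),
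$$\mu(T')\ge sZ-O(u)\ge(s/2)\mu(V).$$
So (i) holds with $\sigma'=s\sigma/C_1$. □

**Proof of Theorems 1 and 2.** Apply Theorem 4 with $p+2$ in place of $p$. By decreasing $\lambda$ and $\lambda_0$ we may assume that $1/\sigma$ is an integer.

For Theorem 1, give every present vertex mass $\alpha/\sigma$. Absent vertices are isolated and have mass zero. Inserting or deleting a vertex takes $O(\lceil\alpha\rceil)$ mass updates. Theorem 4(i) gives all three properties with $C=2/\sigma'$.

For Theorem 2, set $\mu(v)=\phi\deg(v)/\sigma$ and use Theorem 4(ii). Each edge update causes $O(1)$ mass updates, and $\mu(V)=O(\phi m)$. □

## 4 Computing and Maintaining Linked Sets

### 4.1 Trimming

The first lemma repairs a set that is nearly linked. It is a variant of expander trimming [23], proved with local blocking flows [20].

**Lemma 5.** *Let $C_1=2^{2L+2}$. Let $J$ be a graph on $X$ with measures $\nu$ and $\Delta$, where $b=|\Delta|<K^{2L}$. Suppose that, for a constant $\zeta\in(0,1]$,*
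$$c(A,X-A)+\Delta(A)\ge\zeta\nu(A)\quad\text{whenever }\nu(A)\le\nu(X)/2.$$
*Then there is $P\subseteq X$ such that $c(P,X-P)\le3b$, $\nu(P)\le C_1b/\zeta$, and $X-P$ is $(\zeta/C_1)$-linked for $\nu+\Delta+\partial_{X-P}$.*

*If $\nu\ge\deg_J/q$ and $q\Delta$ is integral for some $q\le K^6$, then $P$ can be found in $b\,\mathrm{poly}(K)$ time, given adjacency lists and the support of $\Delta$.*

*Proof.* We first assume the conditions of the last sentence. Put $R=2L$, $a=\zeta/2^{R+1}$ and $D=\lceil2Kq/a\rceil$. Start with $X_0=X$ and $\Delta_0=\Delta$, and write $b_r=|\Delta_r|$.

In round $r=0,\dots,R-1$, give the edges of $J[X_r]$ unit capacity. Join a source to each $v$ with capacity $\Delta_r(v)$, and join $v$ to a sink with capacity $a\nu(v)$. Run Dinic's algorithm until the residual distance from source to sink exceeds $D+2$.

Let $B_i$ be the set of nodes within residual distance $i$ of the source. The sink arcs of $B_{D+1}$ are saturated. Thus $\nu(B_{D+1})\le b_r/a$, and the degrees in $B_{D+1}$ sum to at most $qb_r/a$. For some $1\le i\le D$, at most $b_r/(2K)$ edges join distance $i$ to distance $i+1$. Call these edges *loose*.

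Set $P_r=B_i$ and $X_{r+1}=X_r-P_r$. For $v\in X_{r+1}$, let $\Delta_{r+1}(v)$ be twice the number of loose edges at $v$. Then $b_{r+1}\le b_r/K$, and so the integer $b_R$ is zero. Let $P=\bigcup_rP_r$.

Every edge from $P_r$ to $X_{r+1}$ that is not loose carries one unit out of $P_r$. The net outflow is at most $b_r$, so $c(P_r,X_{r+1})\le b_r+b_{r+1}$. Summing over the rounds gives $c(P,X-P)\le3b$ and $\nu(P)\le2b/a=C_1b/\zeta$.

The source arcs of $X_{r+1}$ are saturated. For $Q\subseteq X_{r+1}$, conservation of flow therefore gives

$$\Delta_r(Q)+c(Q,P_r)-\Delta_{r+1}(Q)\le c(Q,X_{r+1}-Q)+a\nu(Q). \tag{8}$$

Take a cut of $X-P$ of value $x$, and let $Q$ be its side of smaller $\nu$-measure. Put $y_r=\Delta_r(Q)+\sum_{i\ge r}c(Q,P_i)$. Then $y_R=0$, and (8) gives $y_r\le2y_{r+1}+x+a\nu(Q)$. Hence $y_0\le(2^R-1)(x+a\nu(Q))$. By hypothesis,
$$\zeta\nu(Q)\le x+y_0\le2^Rx+\zeta\nu(Q)/2.$$
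It follows that $\nu(Q)\le2^{R+1}x/\zeta$ and $y_0\le2^{R+1}x$. The new measure of $Q$ is $\nu(Q)+y_0\le C_1x/\zeta$, as required.

Each round has at most $D+2$ blocking-flow phases. A phase scans only the support of $\Delta_r$ and the edges at nodes with saturated sink arcs, and spends $O(D)$ time per scanned arc. This gives the time bound.

Without the additional conditions, compute a maximum flow in round $0$ and let $P_0$ be the set reachable from the source. There are no loose edges, and the same analysis applies. □

### 4.2 Partitions of Small Diameter

Region growing [17] cuts $O(\log n)$ edges per unit of length. We need a version in which the logarithm disappears once small pieces are discounted. The idea of charging the logarithm of the number of regions against their size also appears in [2].

**Lemma 6.** *Let a graph on $X$, with $2\le|X|\le n$, have positive edge lengths of total $\Lambda>0$. In near-linear time one can partition $X$ into pieces $Y$ whose nodes are at pairwise distance at most $1$ in the graph, with either one of the following properties:*

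*(a) $\sum_Yc(Y,X-Y)\,(|Y|/|X|)^\eta\le C_2\Lambda$, where $C_2$ depends only on $\eta$;*

*(b) $O(\Lambda\log n)$ edges join different pieces.*

*Proof.* We first describe a *growing step*, with radius $\rho$ and at most $T$ disjoint seed sets. It starts with the whole graph and processes the seeds in turn, skipping those already removed.

In the remaining graph, let $B(x)$ be the set of nodes within distance $x$ of what remains of the seed. Let $e(x)$ count the remaining edges leaving $B(x)$. Let $w(x)$ be $\Lambda/T$ plus the total length of the remaining edges that meet $B(x)$.

Some $x\le\rho$ has $e(x)\le w(x)\ln(T+1)/\rho$. Otherwise the function $\Lambda/T+\int_0^xe$, which is at most $w(x)\le\Lambda/T+\Lambda$, would grow by a factor greater than $T+1$ on $[0,\rho]$. Dijkstra's algorithm finds the first such $x$, and we remove $B(x)$ as a *region*.

The regions cover all the seeds. Their values $w(x)$ sum to at most $2\Lambda$, so at most $2\Lambda\ln(T+1)/\rho$ edges leave regions. For (b), use one step with singleton seeds and $\rho=1/2$.

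For (a), perform steps $i=\lceil\log_2|X|\rceil,\dots,1$ in this order, with $T=2^i$ and $\rho=1/(4i^2)$. The first step has singleton seeds. The seeds of step $i-1$ are the regions of step $i$ with more than $2^{1-i}|X|$ nodes, of which there are fewer than $2^{i-1}$. Assign each node to the last region that contained it. This defines the pieces.

Every region has diameter at most $\sum_i1/(2i^2)<1$. Seeds are covered by the next step, so a piece from step $i$ has at most $2^{1-i}|X|$ nodes. An edge between pieces from steps $i\le i'$ leaves a region of step $i$, and at most $16i^3\Lambda$ edges do so. Hence (a) holds with
$$C_2=\sum_{i\ge1}32\,i^3\,2^{(1-i)\eta}<\infty.\qquad\square$$

### 4.3 Proof of Lemma 2

We keep a partition of the nodes into *active* and *finished* sets, starting with one active set. On a set $X$ we use the measure $\omega=\nu+\partial_X$ for part (a), and $\omega=\nu$ for part (b). The potential of $X$ is
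$$\Phi(X)=\omega(X)\,|X|^\eta.$$
An active set that spans no edge is split into finished singletons. Any other active set $X$ is processed as follows. In this subsection $m$ denotes the number of edges of $J[X]$.

**Routing.** Put $q\omega(v)$ tokens on each node $v\in X$, for a total of $k=q\omega(X)$. Build the expander of Section 2.3 on the tokens, and call its edges *requests*. We try to route each request along a path in $J[X]$, using multiplicative length updates in the manner of [9].

We use the distance oracle, with edges subdivided to remove parallel copies, and with $\epsilon$ small enough that an operation costs $O(K)$ time. Let $\kappa$ be its approximation factor. Put
$$\beta=1-2^{-\eta},\qquad\Gamma=\lceil16C_2\kappa d/\beta\rceil,$$
and let $\xi\in(0,1)$ be a small constant chosen below.

Initially every edge has length $1$. The routing proceeds in phases. Let $r$ be the number of unrouted requests at the start of a phase. If $r\le\xi k$, the routing *succeeds* and stops.

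Otherwise put $\theta=\Gamma qm/r$ and scan the unrouted requests. If the estimate for a request is at most $\theta$, route it along the reported path and double the length of each edge of that path. The phase ends when $\lceil r/(\Gamma q)\rceil$ requests have been routed. Every length $\ell$ is then replaced by $\lceil\ell/4\rceil$, and the oracle is rebuilt. If the scan finishes before this many requests are routed, the routing *fails* and stops.

The total length is at most $3m$ at the start of each phase. Indeed, it is then at most $4m$ before the last path of the phase, at most $8m$ after that path, and at most $3m$ after the division.

There are at most $\Gamma q\ln(d/\xi)+1$ complete phases. An edge used $g$ times in $f$ complete phases has length at least $2^g/4^f$, so $g\le2f+\log_2(3m)$. On success, each edge is therefore used at most $Bq$ times, where $B=3\Gamma\ln(d/\xi)$.

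**Success.** Let $q\Delta(v)$ count the ends of unrouted requests at $v$. Then $|\Delta|\le2\xi\omega(X)$. If $\omega(A)\le\omega(X)/2$, at least $\psi q\omega(A)$ requests leave $A$. Hence
$$Bq\,c(A,X-A)+q\Delta(A)\ge\psi q\,\omega(A).$$
Lemma 5 applies with $\zeta=\psi/B$ and gives a set $P$ with

$$\omega(P)+c(P,X-P)\le2\xi\,(C_1B/\psi+3)\,\omega(X)\le\omega(X)/2. \tag{9}$$

Here we choose $\xi$ so that the last inequality holds, which is possible because $\xi\ln(d/\xi)\to0$.

The set $X-P$ is finished. It is linked as required, with $\lambda_0=\psi/(BC_1)$. The set $P$ stays active if it is nonempty, and $\Phi(P)\le\Phi(X)/2$.

**Failure.** The total length is at most $4m$, and at least $r/2$ requests were rejected. Lengths only grow within a phase, so the ends of each rejected request are at distance greater than $\theta/\kappa$. Scale all lengths by $\kappa/\theta$. Their total becomes $\Lambda\le4\kappa r/(\Gamma q)$. Apply the matching part of Lemma 6 and make all the pieces active.

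Each rejected request joins two different pieces, so it has an end in a piece with at most $|X|/2$ nodes. These small pieces hold at least $r/(2d)$ tokens, and thus measure at least $r/(2dq)$. Therefore

$$\sum_Y\Phi(Y)\le|X|^\eta\Big(\omega(X)-\frac{\beta r}{2dq}+C_2\Lambda\Big)\le|X|^\eta\Big(\omega(X)-\frac{\beta r}{4dq}\Big)\le\Big(1-\frac{\beta\xi}{4d}\Big)\Phi(X). \tag{10}$$

In part (b) the term $C_2\Lambda$ is not needed, since boundaries are not added to the measure.

**Number of cut edges.** For (a), consider the total measure of the finished sets plus three times the potential of the active sets. A failure does not increase this quantity, by (10). By (9), a success finishes measure at most $\frac32\omega(X)$ and removes at least half of $\Phi(X)$, so it does not increase the quantity either. The quantity starts at no more than $3n^\eta|\nu|$. It ends at $|\nu|$ plus twice the number of cut edges. This proves the bound in (a).

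For (b), a success cuts at most $\nu(X-P)$ edges, by (9). We charge them to the finished set. A failure cuts $O((r/q)\log n)$ edges. We charge them to the small pieces, at $O(\log n)$ per unit of measure. A node enters a small piece at most $\log_2n$ times, so the total is $O(|\nu|\log^2n)$.

**Time.** A phase makes $O(k)$ distance queries. It makes $O(m)$ length changes, since each doubling adds at least $1$ to the total length. There are $O(q)$ phases, and $m,|X|\le k$. So processing $X$ takes $\omega(X)\,\mathrm{poly}(K)$ time.

The total potential of the active sets falls by a constant factor from one generation of the recursion to the next. The total time is therefore $n^\eta|\nu|\,\mathrm{poly}(K)=|\nu|\,\mathrm{poly}(K)$. □

### 4.4 Proof of Lemma 3

Add a special node $z$ to $N$. It is isolated except during SPLIT.

**Definition 2.** A *$\zeta$-layer* of a graph $H$ containing $z$ is a partition of its nodes in which $\{z\}$ is one set, and every other set $X$ is $\zeta$-linked for $\nu_X=\deg_H/K+\partial_X$.

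The data structure stores graphs $H_0=N+z,H_1,\dots,H_h$. Each $H_i$ is obtained from $H_{i-1}$ by contracting the sets of a layer. Between operations, $H_h$ has no edges. Initially $h=0$.

A node for which no set is recorded counts as a singleton, and is recorded when it first receives an edge. A set that becomes empty leaves behind an isolated node, which plays no further role.

**Lemma 7.** *Let $\zeta\le\lambda_0$ be a constant. Suppose that $H$ has a $\zeta$-layer, and that $b<K^{2L}$ edge insertions and deletions turn $H$ into a graph $H'$ with $O(K^L)$ edges. In $b\,\mathrm{poly}(K)$ time the layer can be refined to a $\zeta/(2C_1)$-layer of $H'$. The contracted graph changes by $O(n^\eta b)$ edge insertions and deletions.*

*Proof.* Let $\Delta(v)$ count the changed edges at $v$. Consider a set $X\ne\{z\}$ of the layer with $\Delta(X)>0$. Apply Lemma 5 to $H[X]$ without the deleted edges, with the old measure $\nu_X$ and $q=K$. Since $\nu_X\ge\deg_H/K$, the time bound allows us to scan the adjacency lists of $H$.

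Let $P$ be the set obtained. At a node $v\in X-P$, the new layer measure is at most $\nu_X(v)+2\Delta(v)$ plus the number of surviving old edges from $v$ to $P$. So $X-P$ is $\zeta/(2C_1)$-linked for the new measure.

On $P$, the measure $\deg_{H'}/K+\partial_P$, taken in $H'$, has total at most
$$\nu_X(P)+2\Delta(P)+3\Delta(X)=O(\Delta(X)).$$
The nodes of $P$ that are isolated in $H'$ become singletons. Partition the others by Lemma 2(a), with this measure and $q=K$. The resulting sets satisfy Definition 2, and $O(n^\eta\Delta(X))$ edges leave them.

The set $X-P$ keeps the name of $X$, and the new sets get new names. An edge of the contracted graph changes only if it belongs to the batch or leaves a new set. Each such edge causes at most one deletion and one insertion. Summing over $X$ proves the lemma. □

**UPDATE.** Apply the batch to $H_0$ and pass the changes through the layers with Lemma 7. As long as $h\le6L^2$, each graph receives at most $(O(n^\eta))^hb\le Kb$ changes, because $n^{\eta h}\le\sqrt K$. In particular, the top graph now has at most $Kb$ edges.

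Then add layers until the top graph has no edges. If the top graph has $e$ edges, apply Lemma 2(a) to its non-isolated nodes with $\nu=\deg/K$. The next graph has at most $4n^\eta e/K\le e/\sqrt K$ edges. Since $e\le n^p$, at most $2L+1$ layers are added.

Over $2L$ calls the height stays at most $2L(2L+1)\le6L^2$, as was assumed. The time per call is $b\,\mathrm{poly}(K)$.

**SPLIT.** On a temporary version of the structure, insert $\tau(v)$ edges from each $v$ to $z$ and pass the changes through the layers. Return the edges of $H_h$ that do not meet $z$. There are at most $Kb$ of them.

Each layer has gone through Lemma 7 at most $2L+1$ times. So all are $\zeta$-layers for the constant $\zeta=\lambda_0/(2C_1)^{2L+1}$. We claim that the vertex set $X$ represented by a node of $H_i$ other than $z$ is $(\zeta/2)^i$-linked in $H_0$ for $\partial_X$.

This is trivial for $i=0$. For $i>0$ put $\rho=(\zeta/2)^{i-1}$, and take a cut of $X$ of value $x$. Call the sets represented by the nodes of $H_{i-1}$ inside $X$ its *children*. Suppose that $x_0$ of the cut edges lie inside children.

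In each child $Y$, move the side with smaller $\partial_Y$-measure across the cut. By induction, the moved vertices have total $\partial_Y$-measure at most $x_0/\rho$. The new cut splits no child and has value at most $x-x_0+x_0/\rho\le x/\rho$. By Definition 2, one of its sides has $\partial_X$-measure at most $x/(\rho\zeta)$. Before the moves, that side had $\partial_X$-measure at most $x/(\rho\zeta)+x/\rho\le2x/(\rho\zeta)$. This proves the claim.

In $H_0$ the boundary measure of $X$ equals $\tau$ plus its boundary measure in $N$. The connected components of the top-level sets therefore form the required partition, with $\lambda=(\zeta/2)^{6L^2}$. □

## 5 Hardness of the Exact Guarantee

We use the following consequence of the online matrix-vector (OMv) conjecture [15]. An $r\times r$ Boolean matrix $M$ is given and may be preprocessed in polynomial time. Then $r$ pairs of Boolean vectors $(u,v)$ arrive, and the Boolean product $u^{\mathsf T}Mv$ must be reported before the next pair is seen. This cannot be done in total time $O(r^{3-\varepsilon})$, even with error probability $1/3$.

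The reduction uses the standard simulation of directed cuts by undirected ones; see [18]. Related lower bounds for dynamic flows are in [6].

**Proof of Theorem 3.** Take vertices $x,s,a_1,\dots,a_r,b_1,\dots,b_r$ and $2r+1$ padding vertices, so that $n=4r+3$. Form a digraph with arcs $x\to a_i$ if $u_i=1$, arcs $a_i\to b_j$ if $M_{ij}=1$, and arcs $b_j\to s$ if $v_j=1$.

The multigraph $G$ has one edge for each arc. In addition, each vertex $y\ne s$ is joined to $s$ by
$$r+1+\mathrm{outdeg}(y)-\mathrm{indeg}(y)-[y=x]$$
parallel edges. This number is nonnegative, and $G$ has $O(n^2)$ edges. Set $\alpha=r+1-1/n$.

For a set $Q$ not containing $s$, let $\mathrm{out}(Q)$ count the arcs leaving $Q$. The contributions of the entering arcs cancel, and so
$$c(Q)-\alpha|Q|=2\,\mathrm{out}(Q)-[x\in Q]+|Q|/n. \tag{11}$$

Suppose $u^{\mathsf T}Mv=1$. Then $x$ reaches $s$, so $\mathrm{out}(Q)\ge1$ whenever $x\in Q$. Hence (11) is positive for every nonempty $Q$. If $S$ is the cluster of $s$, the boundary bound in (1) says that (11) is at most zero for $Q=V-S$. So $S=V$.

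Suppose $u^{\mathsf T}Mv=0$. Let $Q$ be the set reachable from $x$. Then $s\notin Q$, $|Q|\le2r+1<n/2$ and $\mathrm{out}(Q)=0$, so (11) is negative. Thus $V$ has expansion below $\alpha$, and there are at least two clusters.

Changing $(u,v)$ takes $O(r)$ updates, and $n$ queries tell whether there is a single cluster. All $r$ pairs are therefore answered with $O(r^2)$ operations. Time $O(n^{1-\varepsilon})$ per operation would contradict the conjecture. □

## 6 Conclusion

Under unit updates, the guarantee of cut clustering can be maintained up to a constant factor in $O(n^\delta)$ worst-case time, whatever the cluster sizes. It is maintained exactly when no set of linear size has expansion $\Omega(\alpha)$. Under OMv, no truly sublinear algorithm maintains it exactly on all multigraphs. The same method gives dynamic expander decompositions with overhead $O(\log^2n)$ and update time independent of $\phi$.

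The constants grow very quickly as $\delta$ decreases, and the algorithm has not been implemented. We do not know how to insert or delete an edge of large weight at the cost of a single update. We also leave open whether the factor $C$ can be reduced to $1+\varepsilon$, and whether a constant factor is possible with polylogarithmic update time.

## References

[1] A. Abboud, R. Kyng, J. Li, D. Panigrahi, M. Probst Gutenberg, T. Saranurak, W. Yuan, and W. Yuan. Deterministic almost-linear-time Gomory-Hu trees. arXiv:2507.20354, 2025.

[2] N. Bansal, A. Jambulapati, and T. Saranurak. Expander decomposition with almost optimal overhead. arXiv:2602.15015, 2026.

[3] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva. Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality. arXiv:2407.10830, 2024.

[4] J. Chuzhoy. On vertex sparsifiers with Steiner nodes. In *STOC*, 2012.

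[5] J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng, and T. Saranurak. A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond. In *FOCS*, 2020.

[6] S. Dahlgaard. On the hardness of partially dynamic graph problems and connections to diameter. In *ICALP*, 2016.

[7] C. Doll, T. Hartmann, and D. Wagner. Fully-dynamic hierarchical graph clustering using cut trees. In *WADS*, 2011.

[8] G. W. Flake, R. E. Tarjan, and K. Tsioutsiouliklis. Graph clustering and minimum cut trees. *Internet Mathematics*, 1, 2004.

[9] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37(2), 2007.

[10] G. Goranci, M. Henzinger, P. Kiss, A. Momeni, and G. Zöcklein. Dynamic hierarchical j-tree decomposition and its applications. arXiv:2601.09139, 2026.

[11] G. Goranci, H. Räcke, T. Saranurak, and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. In *SODA*, 2021.

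[12] R. Görke, T. Hartmann, and D. Wagner. Dynamic graph clustering using minimum-cut trees. *Journal of Graph Algorithms and Applications*, 16(2), 2012.

[13] B. Haeupler, Y. Long, and T. Saranurak. Dynamic deterministic constant-approximate distance oracles with $n^\epsilon$ worst-case update time. arXiv:2402.18541, 2024.

[14] M. Henzinger and V. King. Randomized fully dynamic graph algorithms with polylogarithmic time per operation. *Journal of the ACM*, 46(4), 1999.

[15] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *STOC*, 2015.

[16] R. Kannan, S. Vempala, and A. Vetta. On clusterings: Good, bad and spectral. *Journal of the ACM*, 51(3), 2004.

[17] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.

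[18] A. Mądry. *From Graphs to Matrices, and Back: New Techniques for Graph Algorithms*. PhD thesis, MIT, 2011.

[19] D. Nanongkai, T. Saranurak, and C. Wulff-Nilsen. Dynamic minimum spanning forest with subpolynomial worst-case update time. In *FOCS*, 2017.

[20] L. Orecchia and Z. A. Zhu. Flow-based algorithms for local graph clustering. In *SODA*, 2014.

[21] H. Räcke. Minimizing congestion in general networks. In *FOCS*, 2002.

[22] B. Saha and P. Mitra. Fast incremental minimum-cut based algorithm for graph clustering.

[23] T. Saranurak and D. Wang. Expander decomposition and pruning: Faster, stronger, and simpler. In *SODA*, 2019.
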